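# The limits of "Einstein from noise" under selection and alignment by a finite group

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that m out of n white Gaussian noise images with p pixels are selected, transformed individually by members of a family of K orthogonal maps, and averaged. We assume that m divides n, that m and nK/m tend to infinity with $\frac mp\ln\frac{nK}{m}\to\gamma\in(0,\infty)$, and that distinct maps are asymptotically orthogonal in the trace inner product. When the maps form a group, we determine which sets of images the average can approach, and in how many ways, to leading exponential order. This gives an asymptotic formula for the largest attainable cross correlation with an arbitrary reference. For a reference without approximate symmetries the limit is $\sqrt{1-e^{-2\gamma}}$. For an invariant reference, such as a wheel under rotations, there is an explicit phase transition. We also find the global optimum of reference-free alignment of noise and the spurious Fourier shell correlation that it produces. The results on references without symmetries and on reference-free alignment do not require a group.

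*Key words and phrases:* Cryogenic electron microscopy; Fourier shell correlation; image alignment; large deviations; model bias; random energy model.

## 1. Introduction

Particle images in cryogenic electron microscopy (cryo-EM) are too noisy to be interpreted one at a time. They are selected, aligned and averaged, and the same data are used to decide both the selection and the alignment. These decisions can create structure. Noise aligned to a portrait of Einstein reproduces the portrait (Stewart and Grigorieff, 2004; Henderson, 2013). Aligning the images to each other without a reference (Penczek et al., 1992) does not remove the danger, because joint alignment makes two halves of a data set agree and inflates the reported resolution (Grigorieff, 2000). To judge a reconstruction, one would like to know what could have been made from noise alone.

Wang, Yao, Chang and Tu (2021) quantified the bias of one selection rule. They averaged the m noise images, out of n, that are individually most correlated with the reference. The cross correlation of that average with the reference is approximately $\sqrt{2\gamma/(1+2\gamma)}$, where $\gamma=(m/p)\ln(n/m)$. They left alignment open and predicted that the shape of the reference would matter, pointing out that rotation cannot improve the fit of an image to a centered wheel.

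Later work has analyzed further procedures. Balanov, Huleihel and Bendory (2024) proved that the Fourier phases of noise aligned by cyclic shifts converge to those of the template, and they subsequently studied the EM iteration (2025). Balanov, Zabatani and Bendory (2025) treated particle picking, and Yin and Ling (2026) treated Procrustes alignment. Each of these results describes the output of a prescribed rule. Joint alignment has been studied as an optimization problem (Bandeira et al., 2014) and in terms of sample complexity (Romanov et al., 2021). To our knowledge, even its optimal value on pure noise was not known in the regime considered here.

In this paper we describe the outputs of all selection and alignment rules at once, under the assumptions listed in the abstract. The answer rests on splitting an image into a *structured* part, which has approximate symmetries, and a *generic* part, which has none. The cost of producing the structured part is a convex function computed from the alignment of a single image. The choices that remain then act on the generic part like independent draws of white noise.

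The paper is organized as follows. Section 2 introduces the model and states the general law, followed by its consequences for alignment with and without a reference. Section 3 evaluates the formulas, and Section 4 contains concluding remarks. All proofs are in the Appendix.

## 2. Statistical Model and Main Results

### 2.1 Notation, terminology, and model

Let $\mu$ be the standard Gaussian measure on $\mathbb R^p$, and let $Z,Z_1,\dots,Z_n$ be independent with law $\mu$. Let $\mathcal G$ be a set of K orthogonal $p\times p$ matrices. A *configuration* $\theta$ consists of a set $I\subset\{1,\dots,n\}$ of size m and a matrix $g_i\in\mathcal G$ for each $i\in I$. Its rescaled average is
$$V_\theta=m^{-1/2}\sum_{i\in I}g_iZ_i ,$$
which has law $\mu$ for each fixed $\theta$. Let $\Theta$ be the set of configurations. For $A\subset\mathbb R^p$ put
$$N(A)=\#\{\theta\in\Theta:V_\theta\in A\},\qquad A^{\varepsilon}=\{x:\operatorname{dist}(x,A)\le\varepsilon\sqrt p\}.$$
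The Euclidean norm is $|\cdot|$. All objects may depend on p, limits are taken as $p\to\infty$, and "whp" means with probability tending to one. The following conditions are assumed throughout.

**(C1)** $n=km$ for an integer $k\ge1$. With $L=\ln(kK)$, we have $m\to\infty$, $L\to\infty$ and $mL/p\to\gamma\in(0,\infty)$.

**(C2)** $\chi=p^{-1}\max_{g\ne h\in\mathcal G}|\operatorname{tr}(g^\top h)|\to0$, where $\chi=0$ if $K=1$.

Since $k^m\le\binom nm\le(ek)^m$, we have $\ln|\Theta|=\gamma p+o(p)$. The case $K=1$ is pure selection, and $k=1$ is pure alignment.

For pixel permutations, (C2) says that two distinct transformations agree on $o(p)$ pixels. Examples are the cyclic translations of a square grid, the group that they generate with quarter turns and reflections, and the rotations of a polar grid.

Let $\varphi(\lambda)=(\lambda-1-\ln\lambda)/2$. For $s\ge0$, let $\lambda_-(s)\le1\le\lambda_+(s)$ be the solutions of $\varphi(\lambda)=s$.

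### 2.2 The images that can be made from noise

Two quantities enter the answer. The first is an entropy. For $a,\ell\in\mathbb R^p$ define
$$\Psi(a)=m\,\mathrm E\ln\sum_{i=1}^k\sum_{g\in\mathcal G}e^{\langle a,gZ_i\rangle/\sqrt m},\qquad S(\ell)=\inf_{a}\{\Psi(a)-\langle a,\ell\rangle\}.\tag{1}$$
The expectation involves only the choice and alignment of one image out of k. The function S is concave, $S(0)=mL$, and for every $\ell$,
$$S(\ell)=-\infty\quad\text{or}\quad 0\le S(\ell)\le mL-|\ell|^2/2.\tag{2}$$
The upper bound follows from Jensen's inequality. For the rest, put $w(a)=\sqrt m\,\mathrm E\max_{i\le k,g}\langle a,gZ_i\rangle$, so that $w\le\Psi\le w+mL$. If $\langle a,\ell\rangle>w(a)$ for some a, scaling a gives $S(\ell)=-\infty$. Otherwise $S(\ell)\ge0$.

The second quantity measures symmetry. Put $\delta=\max(\chi,1/m,1/L)^{1/3}$. Let $\mathcal E$ consist of the matrices E in the convex hull of $\{0\}\cup\{gh^\top:g,h\in\mathcal G\}$ that satisfy $\operatorname{tr}(E^\top E)\le\delta p$. These are the averages of transformations that almost erase white noise. Define
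$$\|x\|_*=\max_{E\in\mathcal E}|Ex|,\qquad D_\eta=\{x:\|x\|_*\le\eta\sqrt p\}.$$
The seminorm $\|x\|_*$ is at most $|x|$. It is large when x survives such an averaging, as a wheel survives averaging over rotations.

A sequence of vectors x is *generic* if $|x|=O(\sqrt p)$ and $\|x\|_*=o(\sqrt p)$. A sequence of sets is generic if these bounds hold uniformly over its elements.

For a Borel set A, define the deterministic number
$$\Sigma_\eta(A)=\sup_{\ell\in\mathbb R^p}\Big\{S(\ell)+\tfrac12|\ell|^2+\ln\mu\big(A\cap(\ell+D_\eta)\big)\Big\}.\tag{3}$$

**Theorem 1.** *Assume (C1) and (C2), and let $A\subset\mathbb R^p$ be any sequence of Borel sets.*

*(i) For all fixed $\eta,\varepsilon>0$, whp $\ \ln N(A)\le\Sigma_\eta(A)+\varepsilon p$.*

*(ii) Suppose that $\mathcal G$ is a group, $\eta_p\to0$, and $\Sigma_{\eta_p}(A)\ge-o(p)$. Then for every fixed $\varepsilon>0$, whp*
$$\ln N(A^\varepsilon)\ge\Sigma_{\eta_p}(A)-\varepsilon p .$$
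*In particular, some $V_\theta$ lies within $\varepsilon\sqrt p$ of A.*

**Remark 1.** Part (i) holds for every sequence of sets, so it is uniform in A. It therefore remains true with $\eta=\varepsilon=\eta_p$, provided that $\eta_p\to0$ slowly enough. For this choice the two parts match. In particular, if $\mathcal G$ is a group, every sequence of 1-Lipschitz scores f satisfies
$$\max_\theta f(V_\theta)=\sup\big\{u:\Sigma_{\eta_p}(\{f\ge u\})\ge-\eta_pp\big\}+o_P(\sqrt p).$$
No convexity or invariance of f is needed.

For generic sets, neither S nor the group law is needed.

**Theorem 2.** *Assume (C1) and (C2). Let Y be a generic sequence of Borel sets with $\gamma p+\ln\mu(Y)\ge-o(p)$. Then for every fixed $\varepsilon>0$, whp*
$$\ln N(Y^\varepsilon)\ge\gamma p+\ln\mu(Y)-\varepsilon p .$$

The matching upper bound on $N(Y)$ is Markov's inequality, because $\mathrm EN(Y)=|\Theta|\mu(Y)$. Thus on generic sets the averages behave like $|\Theta|$ independent images, as in the random energy model of Derrida (1981).

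### 2.3 The largest cross correlation with a reference

For a reference r with $|r|=1$, let
$$\rho_{\max}(r)=\max_{\theta\in\Theta}\frac{\langle r,V_\theta\rangle}{|V_\theta|}.$$

**Theorem 3.** *Assume (C1) and (C2).*

*(i) If $\mathcal G$ is a group, then for every sequence of references,*
$$\rho_{\max}(r)=\sup_{\ell:\,S(\ell)\ge0}\ \frac{\langle r,\ell\rangle}{\sqrt{|\ell|^2+p\,\lambda_-(S(\ell)/p)}}+o_P(1).\tag{4}$$

*(ii) If $\|r\|_*\to0$, then $\rho_{\max}(r)\to\sqrt{1-e^{-2\gamma}}$ in probability, whether or not $\mathcal G$ is a group.*

*(iii) Suppose that $\mathcal G$ is a group, $gr=r$ for all $g\in\mathcal G$, and $(m/p)\ln k\to\gamma_0$. Put $x=\min(2\gamma_0,\,1-e^{-2\gamma})$. Then, in probability,*
$$\rho_{\max}(r)\to\sqrt{\frac{x}{x+\lambda_-(\gamma-x/2)}} .$$
*The limit equals $\sqrt{1-e^{-2\gamma}}$ if and only if $2\gamma_0\ge1-e^{-2\gamma}$.*

**Remark 2.** Formula (4) separates two mechanisms of bias. Part of the freedom in $\theta$ creates a mean image $\ell$. The remaining entropy $S(\ell)$ cancels the background, reducing its variance from 1 to $\lambda_-(S(\ell)/p)$. The rule of Wang et al. (2021) corresponds to $\ell\approx\sqrt{2\gamma p}\,r$ and $S(\ell)\approx0$, which returns their value $\sqrt{2\gamma/(1+2\gamma)}$.

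For $K=1$, the quantity $e^{-2\gamma}$ in (ii) is the Gaussian distortion-rate function, which sparse regression codes are known to attain (Venkataramanan and Tatikonda, 2017). The new difficulty for $K>1$ is that all transforms of an image are functions of the same noise.

**Remark 3.** Under cyclic translations, each $E\in\mathcal E$ is a Fourier multiplier bounded by one, with mean square at most $\delta$. Hence (ii) applies whenever every set of $o(p)$ frequencies carries a vanishing fraction of the energy of r.

### 2.4 Reference-free alignment and spurious resolution

Fix J. Let $P_1,\dots,P_J$ be orthogonal projections that sum to the identity, with ranks $d_j$ such that $d_j/p\to\pi_j>0$. They represent resolution shells. Fix weights $w_j\ge0$, not all zero, and let $\hat\theta$ maximize $\sum_jw_j|P_jV_\theta|^2$.

Let m be even, and split each selection set into two equal halves by a rule that does not depend on the data. The Fourier shell correlation $\mathrm{FSC}_j$ is the cosine of the angle between the projections by $P_j$ of the two half averages of $\hat\theta$.

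**Theorem 4.** *Assume (C1) and (C2), with $\mathcal G$ not necessarily a group. Let $\beta\in(0,1/\max_jw_j)$ be the unique solution of*
$$\sum_j\pi_j\,\varphi\Big(\frac1{1-\beta w_j}\Big)=\gamma .$$
*Then for each j, in probability,*
$$\frac{|P_jV_{\hat\theta}|^2}{d_j}\to\frac1{1-\beta w_j},\qquad \mathrm{FSC}_j\to\frac{\beta w_j}{2-\beta w_j}.$$
*In particular, $\max_\theta|V_\theta|^2/p\to\lambda_+(\gamma)$ in probability.*

## 3. Numerical Values

Table 1 evaluates the limiting formulas. Its entries are not simulation results.

Table 1: Limiting values on pure noise.

| $\gamma$ | 0.05 | 0.25 | 0.5 | 1 |
|---|---|---|---|---|
| $\sqrt{2\gamma/(1+2\gamma)}$ | 0.30 | 0.58 | 0.71 | 0.82 |
| $\rho_{\max}$ in Theorem 3(ii) | 0.31 | 0.63 | 0.80 | 0.93 |
| $\lambda_+(\gamma)$ | 1.52 | 2.36 | 3.15 | 4.51 |
| FSC with equal weights | 0.21 | 0.40 | 0.52 | 0.64 |

With equal weights, the limiting FSC is $(\lambda_+(\gamma)-1)/(\lambda_+(\gamma)+1)$ in every shell. It exceeds the customary threshold $1/7\approx0.143$ (Rosenthal and Henderson, 2003) exactly when $\gamma>\varphi(4/3)\approx0.0228$. For translations of $120\times120$ images without selection, this value of $\gamma$ corresponds to about 35 images. A shell with weight zero has limiting FSC zero. These conclusions concern jointly aligned halves, and they quantify the reason for refining the halves separately (Scheres and Chen, 2012).

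Next consider a wheel under rotations, with $\gamma_0=0.25$ and $\gamma=0.5$. Selecting the m best images gives a cross correlation of 0.58, and the best selection without rotations gives 0.63. With rotations, Theorem 3(iii) gives 0.79. Rotation improves the fit of no individual image, but it improves the fit of the average by cancelling the background.

## 4. Concluding Remarks

For finite groups satisfying (C1) and (C2), Theorem 1 identifies the sets of images that selection and alignment can approach in the absence of signal. The shape of the reference enters the extreme bias through the function S. An observed cross correlation that exceeds (4) by a fixed margin is evidence against pure noise, however the configuration was chosen.

The results concern global optima, and we do not claim that an efficient algorithm attains them. They are first-order statements for white Gaussian noise and finitely many transformations. Continuous groups and tomographic projection are not treated. The group law is used only in Lemma A4. We have not determined the count for general sets A when $\mathcal G$ is not a group.

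## A. Appendix

Section A.1 contains auxiliary lemmas. Section A.2 proves a local form of the counting law, and Section A.3 deduces Theorems 1–4. We pass to subsequences freely, since it suffices to prove each assertion along a further subsequence of any given one.

We use Gaussian concentration and isoperimetry, Cramér's theorem, and the following results.

* *Sudakov's inequality and its dual* (Ledoux and Talagrand, 1991, Section 3.3). A bounded set R can be covered by $\exp\{C(\mathrm E\sup_{e\in R}\langle Z,e\rangle)^2/t^2\}$ Euclidean balls of radius t centered in R. The Euclidean unit ball can be covered by $\exp\{C(\mathrm E\|Z\|_*)^2/t^2\}$ balls of $\|\cdot\|_*$-radius t centered in it.
* *Neeman's inequality* (Neeman, 2014). Let $X_\sigma$ be finitely many jointly Gaussian standard vectors with $\operatorname{Cov}(X_\sigma,X_\tau)=q_{\sigma\tau}\mathrm{Id}$ and $q_{\sigma\tau}\ge0$. Among Borel sets Y of given measure, a half-space minimizes $\mathrm P(X_\sigma\in Y\text{ for some }\sigma)$.
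* *Hargé's inequality* (Hargé, 2004). If X has a log-concave density with respect to the law of a standard Gaussian vector W, then $\mathrm EF(X-\mathrm EX)\le\mathrm EF(W)$ for every convex F.

We also use the identity
$$\mu(z+Y)=e^{-|z|^2/2}\int_Ye^{-\langle z,y\rangle}d\mu(y).\tag{A.1}$$
Its right side is at least $e^{-|z|^2/2}\mu(Y)$ when $Y=-Y$. Finally, a union bound gives constants $c,C>0$ such that whp
$$c\sqrt p\le|V_\theta|\le C\sqrt p\quad\text{for all }\theta.\tag{A.2}$$

### A.1. Auxiliary lemmas

**Lemma A1.** $\mathrm E\|Z\|_*=o(\sqrt p)$.

*Proof.* Let $U,U'$ range over the matrices $gh^\top$. Expanding $|EZ|^2$ gives
$$\|Z\|_*^2\le\delta p+\max_{U,U'}\big|\langle UZ,U'Z\rangle-\operatorname{tr}(U^\top U')\big|.$$
The maximum involves at most $K^4$ centered quadratic forms of operator norm at most one. By Bernstein's inequality its mean is $O(\sqrt{p\ln 2K}+\ln 2K)$. This is $o(p)$, because $\ln K\le L=o(p)$. □

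Partition the images into m *blocks* of size k. An *option* for a block is a pair $(i,g)$ with i in the block and $g\in\mathcal G$, so each block has $e^L$ options. A configuration is *transversal* if it uses one option from each block.

A *menu* of size M lists M options $(i_{lj},g_{lj})$, $j\le M$, for every block l, with repetitions allowed. Each *word* $\sigma\in\{1,\dots,M\}^m$ then specifies a transversal configuration, whose average we denote by $V_\sigma$. If $q_{\sigma\tau}$ is the fraction of coordinates on which two words agree, then
$$\operatorname{Cov}(V_\sigma,V_\tau)=q_{\sigma\tau}\mathrm{Id}+E_{\sigma\tau},\qquad E_{\sigma\tau}=\frac1m\sum_{l:\ \sigma_l\ne\tau_l,\ i_{l\sigma_l}=i_{l\tau_l}}g_{l\sigma_l}g_{l\tau_l}^\top .$$
Call $\sigma$ *good* if $E_{\sigma\tau}\in\mathcal E$ for all $\tau$. For good words,
$$|E_{\sigma\tau}x|\le\|x\|_*,\qquad\|\operatorname{Cov}(V_\sigma,V_\tau)x\|_*\le2\|x\|_* .\tag{A.3}$$
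Put $\omega=\sqrt\delta$. Then $\omega\to0$, $\omega L\ge L^{5/6}$ and $\omega\delta m\ge\sqrt m$.

**Lemma A2.** *(i) Let $M\le e^{(1-\omega)L}$. Fix a word $\sigma$ and its options. Suppose that the other entries of the menu are independent, and that each takes any given value with probability at most $2e^{-L}$. Then $\sigma$ is good with probability $1-o(1)$, uniformly in these choices.*

*(ii) $\Theta$ is a union of $e^{o(p)}$ deterministic families, each consisting of the configurations specified by the good words of one menu.*

*Proof.* (i) For an orthogonal matrix Q, let $B=\{h\in\mathcal G:\operatorname{tr}(h^\top Q)\ge\delta p/2\}$. The Cauchy–Schwarz inequality applied to $\sum_{h\in B}h$ gives $|B|^2\delta^2/4\le|B|+|B|^2\chi$. Since $\chi\le\delta^3$, we have $|B|\le8/\delta^2$ for large p.

Fix a matrix U of the form $gh^\top$. Mark block l if some entry $j\ne\sigma_l$ uses the image $i_{l\sigma_l}$ and satisfies $\operatorname{tr}(U^\top g_{l\sigma_l}g_{lj}^\top)\ge\delta p/2$. Blocks are marked independently, each with probability at most $16\delta^{-2}e^{-\omega L}$. The probability that some U produces at least $\delta m/2$ marks is therefore at most
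$$K^2\big(32e\,\delta^{-3}e^{-\omega L}\big)^{\delta m/2}\le e^{2L-\omega\delta mL/4}\to0 .$$
Outside this event, expand $\operatorname{tr}(E_{\sigma\tau}^\top E_{\sigma\tau})$ as $m^{-2}$ times a double sum of traces. In each row, fewer than $\delta m/2$ traces exceed $\delta p/2$, and none exceeds p. The total is at most $\delta p$, so $\sigma$ is good.

(ii) Choose the partition uniformly, and choose $M=\lfloor e^{(1-\omega)L}\rfloor$ independent uniform options in each block. A given $\theta$ is transversal with probability $k^m/\binom nm\ge e^{-m}$. If it is, all its options appear with probability at least $(Me^{-L}/2)^m$. Conditionally on the positions of their first appearances, (i) applies to the resulting word.

Thus a good word specifies $\theta$ with probability at least $e^{-o(p)}$. Since $\ln|\Theta|=O(p)$, a collection of $e^{o(p)}$ independent menus covers $\Theta$ with positive probability. □

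The second part of the next lemma says that, within a translate of $D_\rho$, the averages cannot concentrate much more than Gaussian measure does.

**Lemma A3.** *Fix $\rho,\varepsilon>0$. There is $c>0$ such that, for large p, each of the following holds with probability at least $1-e^{-cp}$, uniformly in the deterministic sets involved.*

*(i) For a closed convex set B, $\ \ln N(B)\le\sup_{B^\rho}S+\varepsilon p$.*

*(ii) For $z\in\mathbb R^p$ and a Borel set $A\subset z+D_\rho$,*
$$\ln N(A)\le\sup_{z+D_{6\rho}}S+\ln\frac{\mu(A)}{\mu(z+D_\rho)}+\varepsilon p .$$

*Proof.* By a union bound, it suffices to treat the count $N'$ within one family of Lemma A2(ii).

(i) The variable $\ln\sum_{\theta\text{ transversal}}e^{\langle a,V_\theta\rangle}$ has mean $\Psi(a)$ and is $|a|$-Lipschitz in the data. Except with probability $e^{-\rho^2p/2}$, therefore,
$$\ln N'(B)\le\Psi(a)+\rho\sqrt p\,|a|-\inf_{x\in B}\langle a,x\rangle=\Psi(a)-\inf_{x\in B^\rho}\langle a,x\rangle .$$
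Since $\Psi$ is finite and convex, Fenchel duality shows that the infimum of the right side over a is $\sup_{B^\rho}S$. Choose a within 1 of the infimum. If the infimum is $-\infty$, choose a making the right side negative, which forces $N'(B)=0$.

(ii) Put $B=z+D_\rho$ and $s=\sup_{z+D_{6\rho}}S$. Define the events
$$\Omega=\{N'(z+D_{5\rho})\le e^{s+1}\},\qquad\Omega'=\{N'(B)\le e^{s+1}\}.$$
The proof of (i) gives $\mathrm P(\Omega^c)\le e^{-\rho^2p/2}$.

Fix $\theta$ in the family. Decompose the Gaussian data into $V_\theta$ and its independent orthogonal complement, and condition on the complement. Changing $V_\theta$ from $x\in B$ to $x'\in B$ changes each $V_{\theta'}$ in the family by $\operatorname{Cov}(V_{\theta'},V_\theta)(x'-x)$. By (A.3), this change lies in $D_{4\rho}$. So if $\Omega$ holds for some value $x\in A$, then $\Omega'$ holds for every value $x'\in B$. It follows that
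$$\mathrm P(V_\theta\in A,\ \Omega)\le\frac{\mu(A)}{\mu(B)}\,\mathrm P(V_\theta\in B,\ \Omega').$$
Summing over $\theta$ gives $\mathrm E[N'(A);\Omega]\le e^{s+1}\mu(A)/\mu(B)$. Markov's inequality completes the proof. □

**Lemma A4.** *Let $S(\ell)\ge0$, and suppose that $\mathcal G$ is a group or that $\ell=0$. Fix a partition. There is $b\in\mathbb R^p$ with the following property. Given the data, draw an option $o_l$ independently in each block l, with probabilities $G_l(i,g)\propto e^{\langle b,gZ_i\rangle}$, and let $\theta$ be the resulting configuration. Then:*

*(i) the variables $-\ln G_l(o_l)$ are iid, with mean at least $S(\ell)/m$ and variance at most $8L^{3/2}$;*

*(ii) $|\mathrm EV_\theta-\ell|=o(\sqrt p)$, and $\mathrm EF(V_\theta-\mathrm EV_\theta)\le\mathrm EF(Z)$ for every convex F.*

*Proof.* Let a minimize $\Psi(a)-\langle a,\ell\rangle+|a|^2/(2\sqrt L)$, and put $b=a/\sqrt m$. Comparison with the value at zero gives $|a|^2\le2mL^{3/2}$. Moreover,
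$$\mathrm EV_\theta=\nabla\Psi(a)=\ell-a/\sqrt L,\qquad -m\,\mathrm E\ln G_l(o_l)=\Psi(a)-\langle a,\nabla\Psi(a)\rangle\ge S(\ell).$$
Here $|a|^2/L\le2m\sqrt L=o(p)$. If $\ell=0$, then $a=0$ and all the claims are immediate.

Now let $\mathcal G$ be a group. The normalizing sum of $G_l$ is unchanged when the images of the block are permuted or one of them is transformed. Hence the chosen image $gZ_i$ has the law of the first image of the block under the density $e^LG_l(\text{first image},\mathrm{Id})$ with respect to Gaussian measure. This density is log-concave. Hargé's inequality, applied to the product over the blocks, proves (ii).

Applied to one block, the same inequality bounds the variance of $\langle b,gZ_i\rangle$ at the chosen option by $|b|^2$. The logarithm of the normalizing sum is $|b|$-Lipschitz, so it also has variance at most $|b|^2$. Thus $\operatorname{Var}\ln G_l(o_l)\le4|b|^2\le8L^{3/2}$. □

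Call a sequence z *structured* if $|z|=O(\sqrt p)$ and $\langle z,y\rangle=o(p)$ for every generic sequence y. The convergence is then uniform over any generic sequence of sets Y, so (A.1) gives
$$\ln\mu(z+Y)=\ln\mu(Y)-|z|^2/2+o(p).\tag{A.4}$$
The next lemma is a Hilbert space decomposition of a familiar kind (see Gowers, 2010).

**Lemma A5.** *If $|\ell|=O(\sqrt p)$, then along a subsequence $\ell=z+d$, with z structured and d generic.*

*Proof.* Along a subsequence, $h(\rho)=\lim\operatorname{dist}(\ell,D_\rho)/\sqrt p$ exists for all rational $\rho>0$. Choose $\rho_p\to0$ such that $\operatorname{dist}(\ell,D_{\rho_p})/\sqrt p\to h(0+)$. Let d be the point of $D_{\rho_p}$ nearest to $\ell$, and put $z=\ell-d$.

For generic y and fixed real t, the vector $d+ty$ eventually lies in any fixed $D_\rho$. Hence $|z-ty|^2\ge|z|^2-o(p)$. Taking t small and of either sign gives $\langle z,y\rangle=o(p)$. □

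### A.2. The local counting law

Throughout this section z is structured. We work along a subsequence on which
$$\bar s=\lim_{\rho\downarrow0}\ \lim_{p\to\infty}\ p^{-1}\sup_{z+D_\rho}S\ \in\{-\infty\}\cup[0,\gamma]$$
exists, with $\rho$ rational. For $z=0$ we have $\bar s=\gamma$.

**Theorem A1.** *Let Y be a generic sequence of Borel sets, and fix $\varepsilon>0$.*

*(i) Whp $\ \ln N(z+Y)\le p\bar s+\ln\mu(Y)+\varepsilon p$.*

*(ii) Suppose that $\mathcal G$ is a group or that $z=0$. If $p\bar s+\ln\mu(Y)\ge-o(p)$, then whp*
$$\ln N\big((z+Y)^\varepsilon\big)\ge p\bar s+\ln\mu(Y)-\varepsilon p.$$

*Proof.* For (i), apply Lemma A3(ii) with a small fixed $\rho$. Use (A.4) and the bound $\mu(z+D_\rho)\ge\frac12e^{-|z|^2/2}$, which follows from (A.1) and Lemma A1.

For (ii), we first solve a decoupled problem, in which the generic part is made from fresh independent images. We then transfer the solution to the actual data and remove a residual error.

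*Step 1: a margin of entropy.* Along a subsequence, let
$$h=\lim_{t\downarrow0}\lim_{p\to\infty}-p^{-1}\ln\mu(Y^t).$$
Then $h\le\bar s$ and $-ph\ge\ln\mu(Y)-o(p)$. Since $\varepsilon$ is arbitrary, we may replace Y by $Y^{t_p}$ for any $t_p\to0$. If $t_p\to0$ slowly enough, the new set satisfies
$$H:=-\ln\mu(Y)=ph+o(p),\qquad\ln\mu(Y^{t'_p})=-ph+o(p)\quad\text{for every }t_p'\to0.\tag{A.5}$$
Choose $\ell$ with $\ell-z$ generic and $S(\ell)=p\bar s+o(p)$, taking $\ell=0$ if $z=0$. We may further assume that
$$S(\ell)-H\ge5\omega mL.\tag{A.6}$$
This is automatic if $h<\bar s$. If $h=\bar s<\gamma$, replace $\ell$ by $(1-t)\ell$. By concavity, this raises S by at least $t(mL-S(\ell))$. If $h=\bar s=\gamma$, replace Y by $Y^t$. By Gaussian isoperimetry, this lowers H by at least a constant times $tp$. In either case, letting $t\to0$ slowly gives (A.6) and preserves the earlier properties.

*Step 2: the decoupled problem.* Fix a partition and put
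$$R=e^{L-S(\ell)/m+\omega L},\qquad M_1=\lceil Re^{\omega L}\rceil,\qquad M_2=\lceil e^{H/m+\omega L}\rceil .$$
Draw a menu with $M=M_1M_2$ independent uniform options per block, independently of the data. By (A.6), $M\le e^{(1-\omega)L}$ for large p.

Split each list into $M_2$ batches of length $M_1$. With $G_l$ as in Lemma A4, scan each batch and accept an option o with probability $\min(1,e^LG_l(o)/R)$. Retain the first accepted entry, or the first entry if none is accepted. The retained entries generate a product set $\mathcal W$ of $M_2^m$ words. Let $\sigma$ be uniform on $\mathcal W$. We claim that
$$\sigma\text{ is good whp},\qquad\|V_\sigma-z\|_*=o_P(\sqrt p).\tag{A.7}$$

For the first claim, condition on the data, on $\sigma$ and its options, and on the outcomes of the scans in its batches. The other entries remain independent. Each is uniform, or uniform conditioned on rejection. Rejection has probability at least $1-1/R\ge1/2$, so Lemma A2(i) applies.

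For the second claim, let $\alpha_l$ be the $G_l$-mass of $\{o:e^LG_l(o)>R\}$. Lemma A4(i) and Chebyshev's inequality give
$$\mathrm E\alpha_l\le8L^{3/2}/(\omega L)^2\to0.$$
Given the data, an accepted option has law proportional to $\min(G_l,Re^{-L})$. So the law of a retained option is within total variation distance $\alpha_l+\exp\{-(1-\alpha_l)e^{\omega L}\}$ of $G_l$. We can therefore couple $\sigma$ with the configuration $\theta$ of Lemma A4 so that they differ in $o_P(m)$ blocks.

There are $(1+e^L)^m$ ways to choose options in a subset of the blocks. By a union bound, whp every such sum of j transformed images has norm at most $C\sqrt{jp}$. Hence $|V_\sigma-V_\theta|=o_P(\sqrt p)$. Lemmas A1 and A4(ii) give $\|V_\theta-\ell\|_*=o_P(\sqrt p)$, and (A.7) follows.

Now attach a fresh standard Gaussian image $Z'_{lj}$ to each position of the menu, and put $V'_\sigma=m^{-1/2}\sum_lZ'_{l\sigma_l}$. These vectors have covariances $q_{\sigma\tau}\mathrm{Id}$. By (A.7), there is a deterministic $\kappa_p\to0$ such that the set $\mathcal W'$ of good words in $\mathcal W$ with $V_\sigma\in z+D_{\kappa_p}$ satisfies $|\mathcal W'|/|\mathcal W|\to1$ in probability.

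Condition on everything except the fresh images, and let $X_\sigma$ be the first coordinate of $V'_\sigma$. The half-space $\{x_1\ge\sqrt{2H}\}$ has measure at most $e^{-H}=\mu(Y)$. Neeman's inequality therefore gives
$$\mathrm P(V'_\sigma\in Y\text{ for some }\sigma\in\mathcal W')\ge\mathrm P\Big(\max_{\mathcal W'}X_\sigma\ge\sqrt{2H}\Big).$$
The maximizer of X over $\mathcal W$ is uniform on $\mathcal W$, so it lies in $\mathcal W'$ whp. The maximum over $\mathcal W$ separates over blocks. Its variance is at most one, and the square of its mean is
$$m\{2\ln M_2-O(\ln L)\}\ge2H+\omega mL.$$
Since $\omega\sqrt{mL}\to\infty$, the maximum exceeds $\sqrt{2H}$ whp. Thus
$$\text{whp some good word has }V_\sigma\in z+D_{\kappa_p}\text{ and }V'_\sigma\in Y.\tag{A.8}$$

*Step 3: return to the actual data.* Choose $\rho=\rho_p\to0$ with $Y\subset D_\rho$ and $\mu(D_\rho)\to1$. Define
$$T=\{u:|u|\le1,\ \|u\|_*\le\rho\},\qquad|x|_T=\max_{u\in T}\langle u,x\rangle,$$
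$$f_1(x)=-\|x-z\|_*,\qquad f_2(x)=-\inf_{y\in Y}|x-y|_T .$$
Both functions are 1-Lipschitz. Their gradients satisfy $|\langle\nabla f_1,v\rangle|\le\|v\|_*$ for all v, and $\nabla f_2\in T$. Mollification preserves these properties, so we may treat the functions as smooth.

Condition on a menu that has a good word. For $t\in[0,\pi/2]$, put $U_\sigma=V_\sigma\cos t+V'_\sigma\sin t$ and
$$\Phi(t)=\beta^{-1}\mathrm E\ln\sum_{\sigma\text{ good}}\exp\{\beta f_1(V_\sigma)+\beta f_2(U_\sigma)\}.$$
We have
$$\operatorname{Cov}(V_\sigma,U_\tau)=\operatorname{Cov}(V_\sigma,V_\tau)\cos t,\qquad\operatorname{Cov}(U_\sigma,U_\tau)=q_{\sigma\tau}\mathrm{Id}+E_{\sigma\tau}\cos^2t .$$
Since $E_{\sigma\sigma}=0$, Gaussian integration by parts produces no second derivatives of $f_1$ or $f_2$. Write $a_\sigma=\nabla f_1(V_\sigma)$ and $u_\sigma=\nabla f_2(U_\sigma)$. With $\sigma,\tau$ drawn independently according to the normalized summands in $\Phi$,
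$$\Phi'(t)=\beta\sin t\ \mathrm E\big[-\langle a_\sigma,u_\sigma\rangle+\langle a_\sigma,\operatorname{Cov}(V_\sigma,V_\tau)u_\tau\rangle+\cos t\,\langle u_\sigma,E_{\sigma\tau}u_\tau\rangle\big].$$
By (A.3), $|\Phi'(t)|\le4\beta\rho$. Also, $\Phi(t)$ is within $mL/\beta$ of the corresponding expected maximum. Taking $\beta=\sqrt{p/\rho}$ gives
$$\mathrm E\max_{\sigma\text{ good}}\{f_1(V_\sigma)+f_2(V_\sigma)\}=\mathrm E\max_{\sigma\text{ good}}\{f_1(V_\sigma)+f_2(V'_\sigma)\}+O(\sqrt{\rho p}).$$
Given the menu, both maxima have bounded variance by Gaussian concentration. The second is $-o_P(\sqrt p)$ by (A.8), so the first is as well. Together with (A.2), this shows that for some $\kappa'_p\to0$, whp some $V_\sigma$ lies in the deterministic set
$$W=\{x:|x|\le C\sqrt p,\ \ f_1(x)+f_2(x)\ge-\kappa'_p\sqrt p\}.$$
Given the data, the probability that the random menu has such a word is at most $M^me^{-mL}N(W)$. Consequently, whp,
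$$N(W)\ge\tfrac12e^{mL}M^{-m}\ge\exp\{p(\bar s-h)-o(p)\}.\tag{A.9}$$

*Step 4: Euclidean closeness.* Since z is structured, $|z|_T=o(\sqrt p)$. So every $x\in W\setminus(z+Y)^\varepsilon$ has the form $z+y+e$, with $y\in Y$ and e in the set
$$\mathcal R=\{e:\ \varepsilon\sqrt p\le|e|\le C'\sqrt p,\ \ \|e\|_*+|e|_T\le\kappa''_p\sqrt p\},$$
for suitable $C'$ and $\kappa''_p\to0$. We may assume that $\mathcal R$ is nonempty.

Whp $Z/(2\sqrt p)\in T$, and then $\sup_{e\in\mathcal R}\langle Z,e\rangle\le2\kappa''_pp$. By concentration, the mean of this supremum is $o(p)$. Sudakov's inequality therefore covers $\mathcal R$ by $e^{o(p)}$ balls of radius $t'_p\sqrt p$, for some $t'_p\to0$, with centers $e_j\in\mathcal R$.

Since $Y\subset C''\sqrt p\,T$, we have $\langle y,e_j\rangle=o(p)$ uniformly over $y\in Y^{t'_p}$ and j. By (A.1) and (A.5), the generic set $Y'=\bigcup_j(e_j+Y^{t'_p})$ satisfies
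$$\ln\mu(Y')\le-ph-\varepsilon^2p/2+o(p).$$
Part (i) gives $\ln N(z+Y')\le p(\bar s-h)-\varepsilon^2p/4$ whp. This count is negligible compared with (A.9). So whp at least half of the configurations counted by $N(W)$ have their averages in $(z+Y)^\varepsilon$, which proves (ii). □

**Lemma A6.** *Let $\mathcal G$ be a group and let d be generic.*

*(i) $S(z+d)\le p\bar s-|d|^2/2+o(p)$.*

*(ii) If $p\bar s-|d|^2/2\ge-o(p)$, there is $\ell$ with $|\ell-z-d|=o(\sqrt p)$ and $S(\ell)\ge p\bar s-|d|^2/2-o(p)$.*

*Proof.* (i) We may assume that $S(z+d)\ge0$. Apply Lemma A4 to $\ell=z+d$. Whp the sampled configuration has conditional probability at most $e^{-S(z+d)+o(p)}$. Whp its average also lies in $z+Y$, for a deterministic generic set Y on which $\langle y,d\rangle\ge|d|^2-o(p)$. Hence $\ln N(z+Y)\ge S(z+d)-o(p)$ whp. Since $\ln\mu(Y)\le-|d|^2/2+o(p)$, Theorem A1(i) gives the claim.

(ii) Choose $\rho_p\to0$ with $\mu(D_{\rho_p})\to1$, and let
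$$Y=d+\{y\in D_{\rho_p}:|y|\le2\sqrt p,\ |\langle y,d\rangle|\le p^{3/4}\}.$$
This set is convex and generic, and $\mu(Y)\ge\frac12e^{-|d|^2/2}$ by (A.1). Compare Theorem A1(ii) with Lemma A3(i), and let their tolerances tend to zero slowly. This yields a generic $d'$ such that
$$\langle d',d\rangle\ge|d|^2-o(p),\qquad S(z+d')\ge p\bar s-|d|^2/2-o(p).$$
By (i), $|d'|^2\le|d|^2+o(p)$. Hence $|d'-d|^2=o(p)$, and we take $\ell=z+d'$. □

### A.3. Proofs of Theorems 1–4

**Proof of Theorem 1.** (i) We cover by a subexponential number of cells, an idea familiar from nonlinear large deviations (Chatterjee and Dembo, 2016). Take C from (A.2) and an integer $J\ge C^2/\varepsilon$. Put $\rho_j=12^{-j}\eta$ for $1\le j\le J$. By Lemma A1 and the dual Sudakov inequality, $e^{o(p)}$ sets $x+D_{\rho_J}$ with $|x|\le C\sqrt p$ cover the ball of radius $C\sqrt p$.

Fix a center x. The function $u(\rho)=\operatorname{dist}(x,D_\rho)^2$ is nonincreasing and bounded by $C^2p$. The intervals $(\rho_j/2,6\rho_j)$ are disjoint, so some $\rho=\rho_j$ satisfies $u(\rho/2)\le u(6\rho)+\varepsilon p$.

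The set $x+D_\rho$ contains the translate of $D_{\rho/2}$ by the shortest vector in $x+D_{\rho/2}$. Hence $\mu(x+D_\rho)\ge\frac12e^{-u(\rho/2)/2}$ by (A.1). Moreover, every $\ell\in x+D_{6\rho}$ satisfies $|\ell|^2\ge u(6\rho)$ and $x+D_\rho\subset\ell+D_\eta$. Lemma A3(ii) now gives
$$\ln N\big(A\cap(x+D_\rho)\big)\le\Sigma_\eta(A)+2\varepsilon p$$
except with probability $e^{-cp}$. Summing over the centers proves (i), since $\varepsilon$ is arbitrary.

(ii) Choose $\ell$ attaining (3) to within 1. By (2), $|\ell|=O(\sqrt p)$, and $A'=A\cap(\ell+D_{\eta_p})$ has measure at least $e^{-mL-o(p)}$. We may thus intersect $A'$ with a ball of radius $O(\sqrt p)$ and keep at least half of its measure.

Write $\ell=z+d$ as in Lemma A5. Then $Y=A'-z$ is generic, and $|\ell|^2=|z|^2+|d|^2+o(p)$. By (A.4) and Lemma A6(i),
$$\Sigma_{\eta_p}(A)=S(z+d)+\tfrac12|d|^2+\ln\mu(Y)+o(p)\le p\bar s+\ln\mu(Y)+o(p).\tag{A.10}$$
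Since $z+Y\subset A$, Theorem A1(ii) completes the proof. □

**Proof of Theorem 2.** This is Theorem A1(ii) with $z=0$. □

**Proof of Theorem 3.** Let $|\ell|=O(\sqrt p)$, and let $\lambda\le1$ be bounded away from zero. For $\eta_p\to0$ slowly, put
$$A(\ell,\lambda)=\ell+\{y\in D_{\eta_p}:\ |y|^2\le\lambda p,\ |\langle y,\ell\rangle|\le p^{3/4},\ |\langle y,r\rangle|\le p^{1/4}\}.$$
Given $|Z|^2\le\lambda p$, the direction of Z is uniform, so the other constraints hold whp. By (A.1) and Cramér's theorem,
$$\ln\mu(A(\ell,\lambda))=-|\ell|^2/2-p\varphi(\lambda)+o(p).\tag{A.11}$$
If $\langle r,\ell\rangle\ge0$, any $V_\theta$ that satisfies (A.2) and lies within $o(\sqrt p)$ of $A(\ell,\lambda)$ has cross correlation at least $\langle r,\ell\rangle/\sqrt{|\ell|^2+\lambda p}-o(1)$.

(i) Let $\rho^*\ge0$ denote the supremum in (4). Take a nearly optimal $\ell$ with $\langle r,\ell\rangle\ge0$, and put $\lambda=\lambda_-(S(\ell)/p)$. By (A.11), $\Sigma_{\eta_p}(A(\ell,\lambda))\ge-o(p)$. Theorem 1(ii) gives $\rho_{\max}\ge\rho^*-o_P(1)$.

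Suppose that the reverse inequality fails along a subsequence on which $\rho^*$ converges. By (A.2) and compactness, there are $u,v>0$ with $u/\sqrt v>\lim\rho^*$ and the following property along a further subsequence. Every fixed neighborhood of $(u,v)$ contains one of the points $(\langle r,V_\theta\rangle/\sqrt p,\,|V_\theta|^2/p)$ with probability bounded away from zero.

Theorem 1(i) and a diagonal choice then give $\eta_p\to0$ and sets A with $\Sigma_{\eta_p}(A)\ge-o(p)$, on which
$$\langle r,x\rangle=(u+o(1))\sqrt p,\qquad|x|^2=(v+o(1))p.$$
As in (A.10), there are a structured z and a generic Y with $z+Y\subset A$ and $p\bar s+\ln\mu(Y)\ge-o(p)$.

Write $\sqrt p\,r=r_0+r_1$, with $r_0$ structured and $r_1$ generic. On Y, both $\langle r_1,y\rangle$ and $|y|^2$ are constant up to $o(p)$. If $|r_1|=o(\sqrt p)$, put $d=0$. Otherwise we may assume that $|r_1|\asymp\sqrt p$, and we let d be the projection of any point of Y on the line through $r_1$. In both cases d is generic. Along a subsequence there is a constant $\lambda$ with $|y-d|^2=\lambda p+o(p)$ on Y, and
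$$\langle r,z+d\rangle=(u+o(1))\sqrt p,\qquad|z+d|^2+\lambda p=(v+o(1))p.$$
Since $\mu(Y)\ge e^{-O(p)}$, we have $\lambda>0$. Cramér's theorem gives $-\ln\mu(Y)\ge|d|^2/2+p\varphi(\lambda)-o(p)$, so
$$p\bar s-|d|^2/2\ge p\varphi(\lambda)-o(p).$$
Lemma A6(ii) supplies $\ell$ within $o(\sqrt p)$ of $z+d$ with $S(\ell)\ge p\varphi(\lambda)-o(p)$. Then $S(\ell)\ge0$ by (2), and $\lambda\ge\lambda_-(S(\ell)/p)-o(1)$. It follows that $u/\sqrt v\le\rho^*+o(1)$, a contradiction.

(ii) Take $\lambda=e^{-2\gamma}$ and $\ell=\sqrt{(1-\lambda)p}\,r$. The set $A(\ell,\lambda)$ is generic, and its measure is $e^{-\gamma p+o(p)}$ by (A.11). Theorem 2 gives the lower bound. The upper bound is a union bound, because $\mathrm P(\langle r,Z\rangle\ge t|Z|)=(1-t^2)^{p/2}e^{o(p)}$ for fixed $t\in(0,1)$.

(iii) The variables $\xi_i=\langle r,Z_i\rangle$ are independent standard normals, and
$$\Psi(\sqrt m\,tr)=m\ln K+m\psi_0(t),\qquad\psi_0(t)=\mathrm E\ln\sum_{i\le k}e^{t\xi_i}.$$
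Letting $t\to\infty$ shows that $S(\ell)\ge0$ forces $\langle r,\ell\rangle\le\sqrt{2m\ln k}$. Together with (2), this gives
$$(\rho^*)^2\le\max_{0\le x\le2\gamma_0}\frac{x}{x+\lambda_-(\gamma-x/2)}+o(1).\tag{A.12}$$

For the converse we may assume that $\gamma_0>0$. Fix $0<x<x'<2\gamma_0$ and put $j=\lceil ke^{-x'p/(2m)}\rceil$. The jth largest of $\xi_1,\dots,\xi_k$ has mean $(1+o(1))\sqrt{x'p/m}$. So for large p,
$$\psi_0(t)\ge\ln j+t\sqrt{xp/m}\quad\text{for all }t\ge0.$$
The same bound holds for $t<0$, because $\psi_0\ge\ln k$. Conditioning on the $\xi_i$ and applying Jensen's inequality gives $\Psi(a)\ge\Psi(\langle a,r\rangle r)$. Hence $S(\sqrt{xp}\,r)\ge mL-x'p/2$. Letting $x'\downarrow x$ shows that (A.12) is an equality.

Finally, put $\lambda(x)=\lambda_-(\gamma-x/2)$. Then $\lambda'=\lambda/(1-\lambda)$, so $x/\lambda(x)$ increases strictly while $x+\lambda(x)<1$ and decreases afterwards. The turning point is $x=1-e^{-2\gamma}$, where $\lambda(x)=e^{-2\gamma}$. This proves (iii). □

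**Proof of Theorem 4.** By strict convexity of $\varphi$ and Lagrange multipliers, $\lambda_j^*=1/(1-\beta w_j)$ is the unique maximizer of $\sum_j\pi_jw_j\lambda_j$ subject to $\sum_j\pi_j\varphi(\lambda_j)\le\gamma$. The set
$$Y_0=\{x:\lambda_j^*d_j\le|P_jx|^2\le\lambda_j^*d_j+1\text{ for all }j\}$$
has measure $e^{-\gamma p+o(p)}$. Given $Z\in Y_0$, the directions of the $P_jZ$ are uniform. Therefore
$$\mathrm E\big[\|Z\|_*\mid Z\in Y_0\big]\le C\sum_j\mathrm E\|P_jZ\|_*\le CJ\,\mathrm E\|Z\|_*=o(\sqrt p).$$
So $Y_0$ has a generic subset with at least half of its measure, and Theorem 2 gives
$$p^{-1}\sum_jw_j|P_jV_{\hat\theta}|^2\ge\sum_j\pi_jw_j\lambda_j^*-o_P(1).\tag{A.13}$$

Write $V_\theta=V^{(1)}_\theta+V^{(2)}_\theta$ according to the two halves, and put $W_\theta=V^{(1)}_\theta-V^{(2)}_\theta$. For fixed $\theta$, the vectors $V_\theta$ and $W_\theta$ are independent with law $\mu$. Let $\lambda_j=|P_jV_\theta|^2/d_j$ and $\nu_j=|P_jW_\theta|^2/d_j$, and let $c_j$ be the cosine of the angle between $P_jV_\theta$ and $P_jW_\theta$. Cramér's theorem for their Gram matrices and a union bound show that, uniformly in $\theta$,
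$$\sum_j\pi_j\Big\{\varphi(\lambda_j)+\varphi(\nu_j)-\tfrac12\ln(1-c_j^2)\Big\}\le\gamma+o_P(1).$$
All terms are nonnegative. At $\hat\theta$, inequality (A.13) and uniqueness of the maximizer force $\lambda_j\to\lambda_j^*$. Since $\sum_j\pi_j\varphi(\lambda^*_j)=\gamma$, it follows that $\nu_j\to1$ and $c_j\to0$. Thus, in probability,
$$\mathrm{FSC}_j=\frac{\lambda_j-\nu_j}{\sqrt{(\lambda_j+\nu_j)^2-4\lambda_j\nu_jc_j^2}}\to\frac{\lambda_j^*-1}{\lambda_j^*+1}=\frac{\beta w_j}{2-\beta w_j}.$$
The case $J=1$ gives the last assertion. □
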